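# The information ceiling of latent space dynamic network actor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent space dynamic network actor models explain whom an actor contacts by persistent latent preferences and by the reciprocation of past events. The choice probabilities identify these preferences, but it is not known how much of them a single record of events reveals. We answer this question for the logarithmic reciprocity statistic, with coefficient $\zeta$. Suppose that $n$ actors send events at constant rates for a time $T$ and that the latent space has dimension $D$. If $\zeta<1$, the minimax risk for the latent affinities is of order $\min\{1,D/T\}$. If $\zeta>1$, then $T$ must be replaced by $\min\{T,\,n/(\log n)^{\zeta-1}\}$, even for an infinitely long record. The cause is a degeneracy of the model. A typical actor only ever meets a fraction of order $(\log n)^{1-\zeta}$ of the others, and in a nearly homogeneous population a positive fraction of the actors settle into exclusive pairs. The value $\zeta=1.53$ recently reported for a company e-mail network lies in this regime.

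***Keywords—*** dynamic network actor models; latent space models; minimax rates; reinforced processes; relational events

## 1 Introduction

In relational event models the past of a network drives its future (Butts, 2008; Perry and Wolfe, 2013). Dynamic network actor models (DyNAMs) divide this dependence between a rate sub-process and a choice sub-process (Stadtfeld and Block, 2017). Repeated contact may reflect either this dependence or a stable affinity (Heckman, 1981). To separate the two, Caimo and Gollini (2026) add latent positions (Hoff et al., 2002) to the choice sub-process and link activity to summaries of the positions. They show that the choice probabilities determine the positions up to a group of transformations.

A record, however, reveals the choice probabilities only in the states that the process visits, and reciprocity steers the process. Reinforcement is known to trap small networks in pairs and stars (Skyrms and Pemantle, 2000), and strongly reinforced urns on a fixed graph can abandon some of its edges (van der Hofstad et al., 2016). A single superlinear urn eventually draws only one colour (Davis, 1990). Gottfried and Grosskinsky (2024) quantify what the other colours receive, and Le Goff and Soulier (2017) show that estimation from one path of a two-colour urn fails. Krivitsky and Kolaczyk (2015) study effective sample size in static networks, and Tizzani (2026) the separation of node memory from tie memory. To our knowledge, the effective sample size of a reinforced event network has not been determined.

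We give three results. Section 2 sets out the model. Section 3 finds the number of contacts that an actor ever makes (Theorem 1) and shows that exclusive pairs form and last (Theorem 2). Section 4 gives the main result, the minimax rate jointly in $n$, $D$ and $T$ (Theorem 3), and an exact threshold for a fixed number of actors. Section 5 returns to the e-mail data and Section 6 discusses limitations. The proofs are in the appendices.

## 2 The model

### 2.1 A latent space DyNAM

Let $N_{ij}(t)$ be the number of events from $i$ to $j\ne i$ up to time $t$, with $N_{ij}(0)=0$, and let $X_i=\sum_kN_{ki}$. We use the statistics of Caimo and Gollini (2026). The process $N_{ij}$ has intensity $\lambda_ip_{ij}$, where

$$
\lambda_i=e^{a_i}(1+X_i)^{\xi},\qquad p_{ij}=\frac{w_{ij}(1+N_{ji})^{\zeta}}{Z_i},\qquad Z_i=\sum_{k\ne i}w_{ik}(1+N_{ki})^{\zeta},
\tag{1}
$$

and counts are evaluated just before $t$. Here $w_{ij}=e^{\theta_{ij}}$, and $\theta_{ij}=\mathbf u_i^\top\mathbf v_j$ is the *latent affinity* given by positions in $\mathbb R^D$. We assume that $\zeta\ge0$, $0\le\xi<1$ and $|\theta_{ij}|,|a_i|\le b$ for a fixed $b>0$. The activity effects $a_i$ are otherwise arbitrary, so they may come from any position-rate link. Throughout,

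$$
L=\log n,\qquad h=\min\{1,L^{1-\zeta}\},\qquad q=1/(1-\xi).
$$

Positive constants $c,C$, and those implied by $\asymp$, depend only on $\zeta,\xi,b$ and, where it appears, $\epsilon$. Except in Proposition 1, $n$ is large in terms of these.

### 2.2 Latent affinities and risk

Only differences within a row of $\Theta=(\theta_{ij})$ enter (1). We therefore use the loss and minimax risk

$$
\ell(\hat\Theta,\Theta)=\frac1{n^2}\sum_i\min_{x}\sum_{j\ne i}(\hat\theta_{ij}-\theta_{ij}-x)^2,\qquad
R(n,D,T)=\inf_{\hat\Theta}\sup_{\Theta,\mathbf a}\mathbb E\,\ell(\hat\Theta,\Theta).
$$

The supremum is over bounded parameters with $\operatorname{rank}\Theta\le D$, where $1\le D\le n$. The estimator may use $\zeta$ and the whole record on $[0,T]$.

With $\mathbf d_i=\mathbf v_i-\bar{\mathbf v}$, the summaries in the link are latent popularity $\pi_i=\bar{\mathbf u}^\top\mathbf d_i$ and excess self-affinity $\rho_i=(\mathbf u_i-\bar{\mathbf u})^\top\mathbf d_i$.

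### 2.3 Actor clocks

Define the *speed* and the *clock* of actor $i$ by

$$
A_i=\lambda_i/Z_i,\qquad \tau_i(t)=\int_0^tA_i(s)\,ds .
$$

The compensator of $N_{ij}$ is $\Lambda_{ij}=w_{ij}\int(1+N_{ji})^\zeta d\tau_i$. Thus $\tau_i$ measures the opportunity that $i$ has had to contact a given stranger.

This representation follows Rubin's embedding of an urn in birth processes (Davis, 1990). Here, however, each dyad is driven by two random clocks, and these depend on all the other dyads.

## 3 Long-run behaviour

### 3.1 The number of contacts

**Theorem 1.** *Let $\zeta>1$, $\xi\zeta<1$ and $0<\epsilon<1-\xi$. With probability $1-O(1/n)$, uniformly over bounded $\Theta$ and $\mathbf a$, the following hold on the whole interval $[0,\infty)$.*

*(a) Every actor has $\tau_i(\infty)\ge ch$ and sends events to at least $cnh$ different actors.*

*(b) All but at most $n^{\xi+\epsilon}$ actors have $\tau_i(\infty)\le Ch$ and are in contact with at most $Cnh$ different actors.*

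Almost all dyads therefore stay empty for ever, although all their intensities are always positive.

To see where $h$ comes from, suppose that the clocks ran freely. One of the $n-1$ dyads of an actor would then explode at a clock time of order $h$. The true process cannot explode, so the clocks must stop. The difficulty is that a dyad explodes only if its two clocks run at the same time, and the proof has to exclude clocks that take turns.

### 3.2 Exclusive pairs

A stopped clock does not by itself limit information. An actor who keeps two partners for ever reveals the difference between two affinities exactly. The next result excludes this for a positive fraction of the actors.

**Theorem 2.** *Let $\zeta>1$, $\xi=0$, $\mathbf a=\mathbf 0$ and $\max|\theta_{ij}|\le n^{-1/8}$. With probability $1-o(1)$, uniformly in $\Theta$, there are at least $cn$ disjoint pairs in which each member $i$, with partner $i'$, satisfies*

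$$
\int_0^\infty\{1-p_{ii'}(t)\}\,dt\le Cnh .
$$

The integral is the compensator of the number of events that $i$ ever sends to anyone other than $i'$.

## 4 Inference

### 4.1 Minimax rates

**Theorem 3.** *(a) Let $\xi=0$ and $(\log n)^3\le T\le\infty$. Uniformly in $D$ and $T$,*

$$
R(n,D,T)\asymp
\begin{cases}
\min\Big\{1,\ \dfrac DT\Big\}, & 0\le\zeta<1,\\[3mm]
\min\Big\{1,\ \dfrac DT+\dfrac{D(\log n)^{\zeta-1}}{n}\Big\}, & \zeta>1 .
\end{cases}
$$

*(b) Let $\xi=0$, $\zeta>1$ and $T=\infty$. Suppose that $D=1$ and that the activity effects and receiver positions are known. Every estimator of the sender positions, or of the excess self-affinities, has worst-case mean squared error per actor at least $c(\log n)^{\zeta-1}/n$.*

*(c) Under the conditions of Theorem 1, $R(n,D,\infty)\asymp\min\{1,D(\log n)^{\zeta-1}/n\}$ for all $D\ge n^{\xi+\epsilon}$.*

For $\zeta>1$ the number of informative events per actor thus has the ceiling $n/(\log n)^{\zeta-1}$. An infinite record gives a larger risk than $n$ events per actor would give without reciprocity. In the setting of (a), the risk from an infinite record tends to zero if and only if $D=o\{n/(\log n)^{\zeta-1}\}$.

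### 4.2 A fixed number of actors

**Proposition 1.** *Fix $n\ge3$, $\xi\in[0,1)$ and $\mathbf a$.*

*(a) If $\zeta\in[0,1]$ is known, every difference $\theta_{ij}-\theta_{ik}$ with $j,k\ne i$ has a strongly consistent estimator as $T\to\infty$.*

*(b) If $n$ is even and $\zeta,\zeta'>1$, the laws of the infinite record under $(\zeta,\Theta)$ and $(\zeta',\Theta')$ are never mutually singular. Hence no non-constant function of $(\zeta,\Theta)$ can be estimated consistently on $\{\zeta>1\}$. This includes $\pi_i$, $\rho_i$ and $\zeta$.*

## 5 Application to e-mail communication

Caimo and Gollini (2026) fit (1) to 16,256 e-mails among 120 employees and obtain $\zeta=1.53$, with interval $(1.51,1.55)$. Their simulation study, in which the summaries improve as the record grows, uses $\zeta=0.5$. The two values lie on opposite sides of the threshold.

Since 120 is even, Proposition 1(b) applies to the fitted model without approximation, provided that $0\le\xi<1$; the estimate of $\xi$ is not reported. For orientation, $n/(\log n)^{0.53}\approx52$, while the data contain about 135 e-mails per employee. Our constants are not explicit, so this comparison is only indicative.

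These results do not refute the reported association between popularity and activity. They show that, under the fitted model, a longer window cannot remove the uncertainty about the summaries on which the association is built.

## 6 Discussion

Positions that are identified by the choice probabilities need not be learnable from the events. Above $\zeta=1$, reciprocity ends the exploration that reveals preferences, and precision is then limited by the number of actors.

The results have limitations. For small $D$ the minimax rate is proved for $\xi=0$, and the lower bound comes from nearly homogeneous populations. At $\zeta=1$ we prove consistency but do not find the rate. The upper bounds treat $\zeta$ as known and use an estimator that is not designed for computation. Open questions include whether almost all actors pair off at every parameter value, and whether statistics that forget the past remove the ceiling.

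## Appendix A. Comparison processes

### A.1 Concentration

If a counting process $N$ has continuous compensator $\Lambda$, then $\exp\{\pm N-(e^{\pm1}-1)\Lambda\}$ are nonnegative supermartingales. Hence, with probability at least $1-2e^{-x}$,

$$
\tfrac12\Lambda(t)-x\le N(t)\le2\Lambda(t)+x\quad\text{for all }t\ge0. \tag{2}
$$

Unless stated otherwise we take $x=L^2$. We apply (2) to polynomially many processes, including increments after fixed times, and work on the event that it holds for all of them.

The total number $M$ of events has intensity at most $e^bn^{1-\xi}(n+M)^\xi$. So the process does not explode, and (2) gives

$$
n+M(t)\le Cn(1+t)^q. \tag{3}
$$

### A.2 Birth processes

The total $N_{ij}+N_{ji}$ has intensity at most $e^b(A_i+A_j)(1+N_{ij}+N_{ji})^\zeta$. Counting processes without common jumps become independent unit Poisson processes when each is run by its continuous compensator (Brown and Nair, 1988). We extend them independently if a compensator stays finite.

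Let $E_1,E_2,\dots$ be the resulting spacings for the dyad $\{i,j\}$. Its $l$th event requires $e^b(\tau_i+\tau_j)$ to advance by at least $E_l/l^\zeta$. Put $Y_{ij}(v)=\sup\{k:\sum_{l\le k}E_l/l^\zeta\le v\}$. These birth processes are independent across dyads, and

$$
N_{ij}+N_{ji}\le Y_{ij}\{e^b(\tau_i+\tau_j)\},\qquad
\mathbb P\{Y_{ij}(v)\ge k\}\le\prod_{l\le k}(v\,l^{\zeta-1}). \tag{4}
$$

The second inequality bounds the joint density of the holding times by $(k!)^\zeta$ on a simplex of volume $v^k/k!$.

### A.3 Comparison dyads

Construct the $N_{ij}$ by thinning independent Poisson random measures. Given deterministic speeds $g_{ij}(t)$ and $g_{ji}(t)$, the same two measures define a *comparison dyad* $(W_{ij},W_{ji})$. It starts at zero and has intensities $g_{ij}(1+W_{ji})^\zeta$ and $g_{ji}(1+W_{ij})^\zeta$. Different comparison dyads are independent.

By induction over the jumps, the true dyad dominates the comparison dyad as long as $w_{ij}A_i\ge g_{ij}$ and $w_{ji}A_j\ge g_{ji}$. It is dominated by it as long as the reverse inequalities hold. If $g_{ij}=g_{ji}=g$, the comparison dyad has the law of $W(\int_0^tg)$, where the *standard dyad* $W=(W_1,W_2)$ has unit speeds.

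**Lemma 1.** *(a) If $\zeta>1$, the explosion time $S$ of $W$ satisfies $\mathbb P(S>v)\le Ce^{-v/2}$. For each $\epsilon>0$ there is $K$ with $\mathbb P(S\le Kh)\ge n^{-\epsilon}$.*

*(b) If $\zeta<1$, then $\mathbb P\{1+\min W(v)<cv^{1/(1-\zeta)}\}\le\min\{1/100,e^{-v/4}\}$ for all $v>0$.*

**Proof.** Wait for a jump of $W_1$, then for one of $W_2$, and repeat. In round $l$ both rates are at least $l^\zeta$. The time for $\min W$ to reach $k$ is therefore stochastically at most $\sum_{l\le k}\Gamma_ll^{-\zeta}$, where the $\Gamma_l$ are independent Gamma$(2,1)$ variables. This sum exceeds $v$ with probability at most $\exp(-v/2+2\sum_{l\le k}l^{-\zeta})$. That gives the first bound in (a). It also gives (b), since for small $c$ the event in (b) is empty unless $v$ is large.

The event that $\Gamma_l\le(l/k)^\zeta$ for all $l\le k$ has probability at least $(2e)^{-k}(k!/k^k)^{2\zeta}\ge e^{-Ck}$. On it the first $k$ terms sum to at most $k^{1-\zeta}$. By Markov's inequality, the remaining terms sum to at most $Ck^{1-\zeta}$ with probability at least $1/2$. Take $k=\lfloor c\epsilon L\rfloor$. $\square$

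### A.4 The initial phase

**Lemma 2.** *There is $c_0>0$ such that, with probability $1-O(1/n)$, we have $n\tau_i(t)\asymp t^q$ for all $i$ and all $t\ge L^3$ with $t^q\le c_0nh$.*

**Proof.** Choose $\delta$ so that, for $v=2e^b\delta h$, every factor in (4) with $l\le\lceil4L\rceil$ is at most $1/e$. With probability $1-O(1/n)$, all $Y_{ij}(v)$ are then below $4L$. Hoeffding's inequality for the truncated variables also gives $\sum_j\{1+Y_{ij}(v)\}^\zeta\le Cn$ for all $i$.

Let $\sigma$ be the first time that a clock reaches $\delta h$. Until then $Z_i\asymp n$, and the compensator of each $X_j$ lies between $cn\min_i\tau_i$ and $Cn\max_i\tau_i$. Put $f_-=\int_0^t\min_i(1+X_i)^\xi$ and $f_+=\int_0^t\max_i(1+X_i)^\xi$. For $t\le\sigma$,

$$
cf_-\le n\tau_j\le Cf_+,\qquad cf_--L^2\le X_j\le Cf_++L^2 .
$$

Thus $f_+'\le C(L^2+f_+)^\xi$, which gives $f_+\le C(L^2+t^q)$ and hence $\sigma^q\ge c_0nh$. Since $f_-\ge t$, we also have $f_-'\ge cf_-^\xi$ for $CL^2\le t\le\sigma$. So $f_-\ge ct^q$ for $L^3\le t\le\sigma$. $\square$

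## Appendix B. The number of contacts

In this appendix $\zeta>1$ and $\xi\zeta<1$. We first reduce the infinite horizon to a polynomial one.

**Lemma 3.** *There is $C_1\ge2$ such that, with probability $1-O(1/n)$, we have $\tau_i(\infty)-\tau_i(n^{C_1})\le1/n$ for all $i$.*

**Proof.** Let $t\ge1$. Actor $i$ has rate at least $e^{-b}\{1+X_i(t)\}^\xi$ on $[t,2t]$. By (2), $1+N_{ij}\ge\Lambda_{ij}/(2L^2)$. So some $j$ has

$$
1+N_{ij}(2t)\ge n^{-C}t\{1+X_i(t)\}^\xi .
$$

By (3), $A_j\ge c(1+X_j)^{\xi-\zeta}/n\ge n^{-C}t^{q(\xi-\zeta)}$ on $[0,3t]$. Counting the replies of $j$ during $[2t,3t]$ gives

$$
1+X_i(3t)\ge n^{-C}t^{1+q(\xi-\zeta)+\zeta}\{1+X_i(t)\}^{\xi\zeta}.
$$

Put $y(t)=\{1+X_i(t)\}/t^q$. Since $1+q\xi=q$, this reads $y(3t)\ge n^{-C}y(t)^{\xi\zeta}$. As $\xi\zeta<1$ and $y\ge3^{-q}$ on $[1,3]$, induction gives $y(t)\ge n^{-C}$ for all $t\ge1$.

Convexity gives $Z_i\ge cn^{1-\zeta}(1+X_i)^\zeta$. Hence $A_i(t)\le n^Ct^{-q(\zeta-\xi)}$, and $q(\zeta-\xi)>1$. $\square$

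On $[0,n^{C_1}]$ every speed $A=A_i$ satisfies

$$
A\le1,\qquad A(t)\le Cn^\xi A(s)\ \text{ for }s\le t,\qquad \operatorname{TV}(\log A)\le C_2L, \tag{5}
$$

where TV is total variation. For the first two properties, let $\mu=\{(n-1)^{-1}\sum_k(1+N_{ki})^\zeta\}^{1/\zeta}$. This is nondecreasing and $\mu\le1+X_i\le n\mu$, so $c\mu^{\xi-\zeta}\le nA\le Cn^\xi\mu^{\xi-\zeta}$. For the third, $\log\lambda_i$ and $\log Z_i$ are nondecreasing, and by (3) each increases by $O(L)$.

The next lemma shows that there are far fewer ways of running a clock than there are actors.

**Lemma 4.** *For every $\epsilon>0$ there is $c_\epsilon>0$ with the following property. For $1/n\le v\le1$, there is a deterministic family of at most $n^{\xi+\epsilon}$ nonnegative step functions, each with integral at least $c_\epsilon v$. Every positive $A$ on $[0,n^{C_1}]$ that satisfies (5) and $\int A\ge v$ dominates a member of the family.*

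**Proof.** Let $Q$ be a large integer, $P=\lceil L/Q\rceil$ and $v_0=v/(QP)$. Starting at zero, cut time into $QP$ consecutive intervals, on each of which $A$ has integral $v_0$. Among the $Q$ runs of $P$ consecutive intervals, choose a run $J_1,\dots,J_P$ on which $\operatorname{TV}(\log A)\le C_2P$. In each $J_r$ choose a dyadic interval $I_r$ of length $2^{k_r}\in(|J_r|/4,|J_r|/2]$.

The mean of $A$ on $J_r$ is $v_0/|J_r|$. On at least half of the $J_r$, the oscillation of $\log A$ is at most $2C_2$. Summing over those $r$,

$$
A\ge g:=\sum_r\frac{e^{-2C_2}v_0}{4|I_r|}\mathbf 1_{I_r},\qquad \int g\ge\frac{e^{-2C_2}v}{8Q}.
$$

It remains to count the possible $g$. The constants below do not depend on $Q$.

Let $d_r=k_{r+1}-k_r$. The quantity $|\log(|J_{r+1}|/|J_r|)|$ is at most the oscillation of $\log A$ on $J_r\cup J_{r+1}$. Hence $\sum|d_r|\le CP$, and there are at most $e^{CP}$ such integer sequences.

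Given $I_r$ and $d_r$, the interval $I_{r+1}$ lies in a window of length $4(2^{k_r}+2^{k_{r+1}})$ that starts at the left end of $I_r$. This leaves at most $8\cdot2^{|d_r|}$ choices. Including the choice of the indices in the sum, there are at most $e^{CP}$ functions $g$ for a given $I_1$.

Write $J_1=(x,y)$. By (5), $tA(t)\le Cn^\xi\int_0^tA\le Cn^\xi v$ for $t\le y$. Thus $v_0\le Cn^\xi v\log(y/x)$, which gives $|J_1|\ge cy/(Ln^\xi)$. So there are $O(Ln^\xi)$ choices of $I_1$ of each length. There are $O(L)$ possible lengths, because $v_0\le|J_1|\le n^{C_1}$. The total is at most $CL^2n^\xi e^{CP}$, which is below $n^{\xi+\epsilon}$ for large $Q$. $\square$

**Proof of Theorem 1.** Lemma 2 gives $\tau_i(\infty)\ge ch$. Until $i$ has written to half of the actors, it acquires new receivers with intensity at least $cnA_i$. Part (a) follows from (2).

For (b), apply Lemma 4 with $\epsilon/4$ and $v=Kh$. For each member $g$ of the family, join $i$ and $j$ if their comparison dyad with both speeds $e^{-b}g$ explodes. By Lemma 1(a), for large $K$ the edges are independent with probability at least $n^{-\epsilon/4}$.

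The true process does not explode, so the actors with $A_i\ge g$ form an independent set in this graph. An independent set of size $k=\lceil n^{\epsilon/2}\rceil$ exists with probability at most $n^k\exp\{-n^{-\epsilon/4}k(k-1)/2\}$. This is smaller than any power of $1/n$. A union bound over $g$ shows that at most $n^{\xi+\epsilon}$ actors have $\tau_i(n^{C_1})\ge Kh$. Lemma 3 extends the bound to infinite time.

By (4), two of the remaining actors are in contact only if $Y_{ij}(Ch)\ge1$. These events are independent and have probability $O(h)$. Chernoff's bound and $n^{\xi+\epsilon}=o(nh)$ complete the proof. $\square$

## Appendix C. Exclusive pairs

We prove Theorem 2. Now $\lambda_i=1$, and $A_i=1/Z_i\le2/n$ is nonincreasing. Put

$$
H=\lceil n^\kappa\rceil,\qquad \eta=\sqrt h/L,
$$

where $\kappa>0$ is sufficiently small in terms of $\zeta$. Each of the finitely many assertions below holds with probability $1-o(1)$, simultaneously for all actors.

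### C.1 The time at which a dyad takes off

Let $F(u)=\mathbb P\{W_1(u)+W_2(u)\ge H\}$ and define $u_1$ by $F(u_1)=1/n$. The total $W_1(u)+W_2(u)$ is stochastically at most $Y_{ij}(2u)$. So (4) and Lemma 1(a) give $u_1\asymp h$, with constants free of $\kappa$. We claim that

$$
F(xu_1)\le e^{-c(1-x)L}/n\quad(0\le x\le1),\qquad F\{(1-5\eta)u_1\}\ge1/(2n). \tag{6}
$$

Condition on the jump chain of $W$. The holding times are then independent exponentials, and the $l$th has rate between $(l/2)^\zeta$ and $2l^\zeta$. Let $S$ be the sum of the first $k$ and $S'$ the sum of the next $H-k$. A change of variables gives

$$
x^k\,\mathbb P(S\le v)\le\mathbb P(S\le xv)\le x^ke^{2k^\zeta(1-x)v}\,\mathbb P(S\le v).
$$

For the first claim, take $k=\lfloor cL\rfloor$ with $4k^{\zeta-1}u_1\le1$. Then use the upper bound, noting that $S+S'\le xu_1$ implies $S\le x(u_1-S')$.

For the second, take $k=\lceil Lh^{-1/4}\rceil$, so that $\sum_{l>k}(l/2)^{-\zeta}=o(h)$. Chernoff's bound with parameter $(k/2)^\zeta/2$ gives $\mathbb P(S'>u_1/2)\le e^{-ck^\zeta h}\le n^{-2}$. Hence

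$$
F\{(1-5\eta)u_1\}\ge(1-10\eta)^k(n^{-1}-n^{-2}),
$$

and $k\eta\to0$. This proves (6).

### C.2 The speeds are nearly deterministic

Fix an integer $r$ with $h^r=o(\eta)$, and let $\varphi(u)=\mathbb E\{1+W_1(u)\wedge r\}^\zeta$. Define $u(t)$ by $u'=1/\{n\varphi(u)\}$ and $u(0)=0$. Define $t_1\asymp nh$ by $(1+2\eta)u(t_1)=u_1$.

Let $W^-$, $W^0$ and $W^+$ be the comparison dyads with speeds $(1-2\eta)u'$, $u'$ and $(1+2\eta)u'$. Let $G_{kl}$ be the total of the $W^+$ dyad $\{k,l\}$ at time $t_1$. Let $\chi(t)$ be the fraction of actors who belong to a $W^+$ dyad with total at least $H$ at time $t$. Then, for all $k$,

$$
\frac1n\sum_l(1+G_{kl}\wedge H)^\zeta\mathbf 1\{G_{kl}>r\}=o(\eta),\qquad \int_0^{t_1}\chi\,du=o(\eta), \tag{7}
$$

$$
\sup_{t\le t_1}\Big|\frac1n\sum_l\{1+W^0_{lk}(t)\wedge r\}^\zeta-\varphi\{u(t)\}\Big|=o(\eta). \tag{8}
$$

Indeed, (4) gives $\mathbb P(G_{kl}\ge m)\le Ch^re^{-m}$ for $r<m\le c_1L$, with $c_1$ free of $\kappa$. The first average in (7) thus has mean $O(h^r+H^\zeta n^{-c_1})$, and Hoeffding's inequality applies. By (6), the integral in (7) has mean $O(h/L)=o(\eta)$. Finally, (8) is the Dvoretzky–Kiefer–Wolfowitz inequality for the hitting times of the levels $1,\dots,r$.

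Write $n^{-1}\sum_l(1+N_{lk})^\zeta=z_k+e_k$, where $z_k=n^{-1}\sum_l(1+N_{lk}\wedge r)^\zeta$. The excess $e_k$ is nonnegative and nondecreasing. Call $k$ *free* while all its true dyads have total below $H$. We show that, for all $k$ and $t\le t_1$,

$$
|z_k-\varphi(u)|\le(\eta+e_k)/4. \tag{9}
$$

Up to the first failure of (9), the relative speeds $\alpha_{kl}=w_{kl}A_k/u'$ satisfy

$$
1-\eta-2e_k\le\alpha_{kl}\le1+\eta .
$$

Hence $N\le W^+$, and the fraction of actors who are not free is at most $\chi$. By (7), a free actor has $e_k=o(\eta)$, so that $|\alpha_{kl}-1|\le2\eta$. The other actors have $|\alpha_{kl}-1|\le1$.

A true dyad $\{k,l\}$ that still agrees with $W^0$ and has total at most $r$ departs from it with intensity at most $C(|\alpha_{kl}-1|+|\alpha_{lk}-1|)u'$. By (2), the number of such departures at $k$ by time $t$ is at most

$$
Cn\Big[h\{\eta+e_k(t)\}+\int_0^{t_1}\chi\,du\Big]+L^2=n\cdot o\{\eta+e_k(t)\}.
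$$

Any other dyad at $k$ that differs from $W^0$ has $G_{kl}>r$, and by (7) there are $o(\eta n)$ of those. With (8) this gives $|z_k-\varphi(u)|=o(\eta+e_k)$ up to and including the first failure. So (9) does not fail.

### C.3 Pairs form

Define $t_2<t_1$ by $u(t_2)=(1-\eta)u(t_1)$, so that $t_1-t_2\asymp\eta nh$. Call a dyad *isolated* if its $W^-$ total reaches $H$ by time $t_2$, while all $2(n-2)$ adjacent dyads have $G<H$. By (6), this has probability at least $(1-1/n)^{2n}/(2n)$.

Adjacent dyads cannot both be isolated. For disjoint dyads the joint probability is $(1-1/n)^{-4}$ times the product of the two probabilities. Chebyshev's inequality gives at least $cn$ isolated dyads, which we call *pairs*.

Both members of a pair $\{i,i'\}$ are free until its true total reaches $H$. Until then it dominates $W^-$, so it reaches $H$ by time $t_2$. Up to $t_1$, the other dyads contribute at most $Cn$ to $Z_i$ and to $Z_{i'}$, by (7).

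If one count of the pair is at least $x\ge H/2$, the opposite count therefore has intensity at least $c\min(1,x^\zeta/n)$. By (2), applied from integer times, it reaches $2x$ within time $C(x+nx^{1-\zeta})$. Repeated doubling takes both counts above $n/H$ within time $C(n/H+nH^{1-\zeta})=o(t_1-t_2)$. So at time $t_1$,

$$
N_{ii'},\,N_{i'i}\ge n/H,\qquad\text{and every other dyad at $i$ or $i'$ has total below }H. \tag{10}
$$

### C.4 Few pairs are disturbed

Call $k$ *restless* if $\tau_k(\infty)>H$, and *ordinary at time $t$* if $\tau_k(t)\le H$. All actors are ordinary up to time $2t_1$.

The number of restless actors is at most a constant $d$. To see this, consider the $O(L)$ times $t=2^s\in[1,n^{C_1}]$. At none of them do two actors both have $tA(t)\ge L^3$. Otherwise both speeds would be at least $L^3/t$ on $[0,t]$, and by Lemma 1(a) all comparison dyads with speed $L^3/(2t)$ explode by time $t$. On the other hand, Lemma 3 shows that a restless actor has $tA(t)\ge cH/L$ at one of these times. Since $A$ is nonincreasing, it has $tA(t)\ge L^3$ at $cL$ of them.

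An *outsider* of a pair is an actor who is not one of its members. Fix $\delta>0$ small in terms of $d$. Call a pair *intact* until the first $t\ge t_1$ at which $N_{ki}(t)>\delta t$ for a member $i$ and a restless outsider $k$.

Each actor sends at most $3t$ events by time $t\ge t_1$. A restless actor can therefore disturb only $O(1)$ pairs while time doubles. So all but $O(L)$ pairs are intact at time $2n^{C_1}$.

Let $\bar A(t)$ equal $CH^\zeta t^{-\zeta}$ on $[t_1,2t_1]$ and $Ct^{-\zeta}$ afterwards. We claim that, while a pair is intact, each member $i$ satisfies

$$
ct^{-\zeta}\le A_i(t)\le\bar A(t),\qquad \Lambda_{ik}(t)-\Lambda_{ik}(t_1)\le n^{-c}\ \text{ for ordinary outsiders }k. \tag{11}
$$

Consider the period in which, in addition, $N_{ik}\le2H$ for both members and all ordinary outsiders $k$. By (2), $N_{ki}\le CH^{1+\zeta}$ for these $k$. Together they contribute at most $CnH^{\zeta(1+\zeta)}=o\{(n/H)^\zeta\}$ to $Z_i$. By (10), $p_{ii'}\ge1/2$ on $[t_1,2t_1]$.

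After $2t_1$, the restless outsiders add at most $2d(1+\delta t)^\zeta$ to $Z_i$. So $N_{i'i}\ge t/10$ implies $p_{ii'}\ge1/2$. Conversely, $p_{ii'}\ge1/2$ on $[t_1,t]$ implies $N_{ii'}(t)\ge t/8-L^2$. Both counts of the pair thus stay above $t/10$ after $2t_1$, and they are at most $3t$. This gives the bounds on $A_i$.

It follows that $\Lambda_{ik}(t)-\Lambda_{ik}(t_1)\le CH^{\zeta(2+\zeta)}t_1^{1-\zeta}\le n^{-c}$. By (2) and (10), $N_{ik}\le H+1+L^2<2H$. The additional condition therefore never fails, which proves (11).

### C.5 Restless actors draw few replies

We show that

$$
\max_k\int_0^\infty A_k(t)^\zeta\,dt=o(1). \tag{12}
$$

The range $t\le4n$ contributes $O(n^{1-\zeta})$, and by Lemma 3 the range $t\ge n^{C_1}$ contributes at most $1/n$. The rest is at most $2\sum_s\gamma_s$, where $\gamma_s=2^sA_k(2^{s+1})^\zeta$ and $n\le2^s\le n^{C_1}$.

Suppose that $\sum_s\gamma_s\ge1/\log L$. Order the $O(L)$ terms and compare them with the harmonic series. This gives a nonempty set $\mathcal S$ of indices with

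$$
\gamma_s\ge\gamma:=\frac{c}{|\mathcal S|(\log L)^2}\quad\text{for all }s\in\mathcal S .
$$

Let $i$ belong to a pair that does not contain $k$ and is intact at time $2n^{C_1}$. By (11), the true dyad $\{k,i\}$ dominates the comparison dyad with speeds

$$
g_{ki}=\tfrac12(\gamma2^{-s})^{1/\zeta},\qquad g_{ik}=c\,2^{-s\zeta}\qquad\text{on }[2^s,2^{s+1}),\ s\in\mathcal S,
$$

and zero speeds elsewhere. We show that this comparison dyad explodes with probability at least $n^{-1/2}$.

Let $\epsilon_l=1/(8l^2)$. Rescale the intervals to unit length and lay them end to end. Give the rounds $l=1,2,\dots$ consecutive segments of length $4\epsilon_l|\mathcal S|$; these fit because $\sum_l4\epsilon_l<1$. Round $l$ then contains $|\mathcal S|$ disjoint pieces, each a fraction $\epsilon_l$ of a single interval.

Put $m_1=0$ and $m_l=2^l\lceil\sqrt L\rceil$ for $l\ge2$. Suppose that $W_{ik}\ge m_l$ at the start of round $l$. In the first half of a piece, $W_{ki}$ gains at least a Poisson variable with mean

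$$
\mu=c\,\epsilon_l2^s(\gamma2^{-s})^{1/\zeta}(1+m_l)^\zeta\ge n^cl .
$$

If it gains at least $\mu/2$, then in the second half $W_{ik}$ gains at least a Poisson variable with mean $c\gamma\epsilon_l^{1+\zeta}(1+m_l)^{\zeta^2}$. These variables count points in disjoint deterministic regions, so they are independent.

With probability $1-o(1)$, all first-half variables reach half their means. The second-half variables of round $l$ sum to a Poisson variable with mean

$$
c(\log L)^{-2}\epsilon_l^{1+\zeta}(1+m_l)^{\zeta^2}.
$$

For $l=1$ it reaches $m_2$ with probability at least $\exp(-C\sqrt L\log L)=n^{-o(1)}$. For $l\ge2$ its mean exceeds $2m_{l+1}$, so with probability $1-o(1)$ it reaches $m_{l+1}$ in every such round. The explosion probability is thus at least $n^{-1/2}$.

The pairs are determined by Poisson points before $t_1$, and these comparison dyads by later points. There are polynomially many choices of $(k,\mathcal S)$. By Chernoff's bound, for every choice more than $L^2$ paired actors have an exploding comparison dyad with $k$. One of them lies in an intact pair that does not contain $k$. The true process would then explode. This contradiction proves (12).

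### C.6 Completion of the proof

Fix $k$. Count the paired actors $i$ who first write to $k$ at a time $t>t_1$ at which $A_i\le\bar A$ and $N_{ki}\le4\tau_k+L^2$. By Hardy's inequality, $\int_0^\infty(\tau_k/t)^\zeta dt\le C\int_0^\infty A_k^\zeta dt$. With (12), the compensator of this count is at most

$$
Cn\int_{t_1}^\infty\bar A(t)\{\tau_k(t)+L^2\}^\zeta dt=o(n). \tag{13}
$$

By (2) the count is $o(n)$. By (4), only $O(nh)$ actors wrote to $k$ before $t_1$. Discard each pair with a member of either kind for some restless outsider $k$. At least $cn$ pairs remain.

Consider a remaining pair. As long as neither member has written to a restless outsider, (2) gives $N_{ki}\le4\tau_k+L^2<\delta t$ for each such outsider $k$. So the pair is intact and $A_i\le\bar A$. A first event to a restless outsider would therefore have been counted above. Hence no such event occurs, and the pair is intact for ever. By (11) and the integral in (13),

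$$
\int_0^\infty(1-p_{ii'})\,dt\le t_1+n^{1-c}+o(1)\le Cnh. \qquad\square
$$

## Appendix D. Minimax rates

### D.1 Lower bounds

The risk is nondecreasing in $D$, so we may assume that $D\le n/4$. Take $\mathbf a=\mathbf 0$ and disjoint sets $V_1,\dots,V_D$ of $k\ge2$ actors, with $kD\le n/2$. For $\omega\in\{0,1\}^{n\times D}$ and $\beta\le b$, put

$$
u_{id}=\beta\omega_{id},\qquad v_{jd}=\mathbf 1\{j\in V_d\}.
$$

At least half of the columns of $\Theta$ vanish. The loss between two such matrices is therefore at least $c\beta^2k/n^2$ times the Hamming distance between their indices.

Let $P_{id}=\sum_{j\in V_d}p_{ij}$, with $p_{ii}=0$, and $I_{id}=\int_0^T\lambda_iP_{id}(1-P_{id})\,dt$. Given the history, flipping $\omega_{id}$ multiplies the odds of $P_{id}$ by $e^{\pm\beta}$ and changes nothing else. Stop the record when $I_{id}$, computed under $\omega$, reaches $x$. The Kullback–Leibler divergence between the two stopped laws is at most $C\beta^2x$.

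On $\{I_{id}<x\}$ the stopped record is the whole record. By Pinsker's inequality, the two full laws have overlap (one minus total variation distance) at least $\mathbb P_\omega(I_{id}<x)-C\beta\sqrt x$.

Suppose that the average of $\mathbb P_\omega(I_{id}<x)$ over $(i,d)$ is at least $c$ for every $\omega$. Take $\beta^2$ to be a small multiple of $\min(1,1/x)$. Assouad's lemma (Tsybakov, 2009) then gives

$$
R(n,D,T)\ge c\,\frac{kD}{n}\min(1,1/x),
$$

and the bound also holds for the risk averaged over $\omega$. We use it three times.

1. *Any $\zeta$, with $\xi=0$.* Take $k=\lfloor n/(2D)\rfloor$. Since $\sum_dI_{id}\le T$, we can take $x=3T/D$. This gives $R\ge c\min(1,D/T)$.

2. *$\zeta>1$, $\xi=0$ and $D\le\sqrt n$.* Take the same $k$ and $x=Cnh/D$, so that $\beta\le n^{-1/8}$. We have $\sum_dP_{id}(1-P_{id})\le2(1-p_{ii'})$. Each actor in Theorem 2 therefore has $I_{id}<x$ for at least half of the $d$. This gives $R\ge cD/(nh)$, also for $T=\infty$.

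3. *$\zeta>1$, $\xi\zeta<1$ and $D\ge n^{\xi+\epsilon}$.* Take $k=\lceil\delta/h\rceil$ with $\delta$ small. By monotonicity we may assume that $D\le nh$. Apply Theorem 1 with $\epsilon/2$. For all but $o(nD)$ of the $(i,d)$, the clocks of $i$ and of all members of $V_d$ stay below $Ch$. By (4), a contact between them then requires an event of probability at most $Ckh\le1/2$. Without contact, $I_{id}\le Ck\tau_i(\infty)\le C$. We can take $x$ constant, and this gives $R\ge cD/(nh)$.

These cases prove the lower bounds in (a) and (c); for (a), use $\epsilon=1/2$ in case 3.

For (b), case 2 with $D=1$ bounds the average risk for the $u_i$ below by $c\beta^2\asymp1/(nh)$. Here the $d_i$ are known and $|d_i|\ge1/3$. For uniform $\omega$ we have $\mathbb E(\bar u-\beta/2)^2=\beta^2/(4n)$. Applying the bound to $\hat u_i=\hat\rho_i/d_i+\beta/2$ gives the result for the $\rho_i$. $\square$

### D.2 Estimation from independent choices

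**Lemma 5.** *Let $\nu_{ij}\in(0,1]$ be known weights with $\sum_{j\ne i}\nu_{ij}\ge cn$ for all $i$. Suppose that each actor $i$ independently makes a Poisson$(m)$ number of independent choices, with probabilities proportional to $w_{ij}\nu_{ij}$. Let $\bar\nu$ be the largest row or column average of the $1/\nu_{ij}$. Then some estimator satisfies*

$$
\mathbb E\,\ell\le\frac{CD}m\Big\{\bar\nu+\frac{L^3\max\nu_{ij}^{-2}}{\min(m,n)}\Big\}.
$$

**Proof.** The counts $K_{ij}$ are independent Poisson variables with means $m\nu_{ij}e^{\Psi_{ij}}/n$. Here $\Psi$ is $\Theta$ plus bounded row constants, so it is bounded and has rank at most $D+1$. Let $B_{ij}=nK_{ij}/(m\nu_{ij})$. Write $\circ$ for setting the diagonal to zero and $\|\cdot\|$ for the operator norm, and take exponentials entrywise.

Let $\hat\Psi$ minimise $\|(B-e^{\hat\Psi})^\circ\|$ among matrices with the same bounds on entries and rank. Put $\Delta=\hat\Psi-\Psi$ and $\Xi=(B-e^\Psi)^\circ$.

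For a uniformly random set $S$ of actors, $\Delta^\circ$ is four times the mean of the restriction of $\Delta$ to $S\times S^c$. Each restriction has rank at most $2D+2$ and Frobenius norm at most $\|\Delta^\circ\|_F$. So the nuclear norm of $\Delta^\circ$ is at most $C\sqrt D\,\|\Delta^\circ\|_F$, and

$$
c\|\Delta^\circ\|_F^2\le\langle(e^{\hat\Psi}-e^\Psi)^\circ,\Delta^\circ\rangle\le C\sqrt D\,\|\Xi\|\,\|\Delta^\circ\|_F .
$$

Hence $\ell(\hat\Psi,\Theta)\le CD\|\Xi\|^2/n^2$.

We use two published bounds.

- A matrix with independent centred Gaussian entries has expected norm at most $C(\sigma+\sigma_*\sqrt L)$. Here $\sigma^2$ is the largest row or column sum of variances and $\sigma_*^2$ is the largest variance (Bandeira and van Handel, 2016).
- Independent variables $x_{ij}\ge0$ satisfy $\mathbb E\max_i\sum_jx_{ij}\le C(\max_i\sum_j\mathbb Ex_{ij}+L\,\mathbb E\max x_{ij})$ (Chernozhukov et al., 2015).

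Symmetrise $\Xi$ with Gaussian multipliers and apply the first bound conditionally, using Gaussian concentration for the second moment. Then apply the second bound to the $\Xi_{ij}^2$. This gives

$$
\mathbb E\|\Xi\|^2\le C(\sigma^2+L\,\mathbb E\max\Xi_{ij}^2),
$$

with $\sigma^2\le Cn^2\bar\nu/m$. Poisson tail bounds give $\mathbb E\max\Xi_{ij}^2\le CL^2(n/m+n^2/m^2)\max\nu_{ij}^{-2}$, and the lemma follows. $\square$

### D.3 Upper bounds

The zero estimator has bounded loss, so it suffices to prove the bounds that involve $D$.

*The case $\zeta>1$ or $T\le n$.* Retain each event from $i$ to $j$ with probability $(1+N_{ji})^{-\zeta}$. The retained events have intensity $w_{ij}A_i$. Given the past, each retained receiver of $i$ thus has a fixed distribution, proportional to $w_{ij}$. The retained receivers can therefore be realised as initial segments of independent i.i.d. sequences.

Let $m$ be a small multiple of $\min(T^q,nh)$. By Lemma 2 and (2), every actor retains at least $2m$ events with probability $1-O(1/n)$. Use an independent Poisson$(m)$ number of each actor's first retained events, and return zero if too few are available. Lemma 5 with $\nu_{ij}=1$ gives $R\le CD/m+C/n\le CD/m$. This also proves the upper bound in (c).

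*The case $\zeta<1$, $\xi=0$ and $n<T<\infty$.* We first show that, with probability $1-O(1/T)$,

$$
A_i(t)\ge\frac{c}{n(T/n)^\zeta}\quad\text{for all }i\text{ and }t\le T. \tag{14}
$$

Consider the times $t=T2^{-r}\ge\max(n,T/n)$, with $r\ge0$ an integer, and write $s=t/n$. Every actor has sent at most $Ct$ events by time $t$, except with probability $ne^{-t}$. Half of the actors then have $X_j(t)\le2Ct$. By concavity they have $Z_j(t)\le C_3ns^\zeta$. Every actor that satisfies this last bound has speed at least $c/(ns^\zeta)$ on $[0,t]$.

Call a comparison dyad with speeds $c/(ns^\zeta)$ *poor* if $1+\min(W_{ij},W_{ji})<cs$ at time $t$. By Lemma 1(b), this has probability $p\le\min\{1/100,\exp(-cs^{1-\zeta})\}$. An actor has more than a quarter of its dyads poor with probability at most $2^{n-1}p^{(n-1)/4}\le t^{-10}$. Since $t\ge\max(n,\sqrt T)$, all these failure probabilities sum to $O(1/T)$.

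Otherwise, every $i$ with $Z_i(t)\le C_3ns^\zeta$ has $1+N_{ji}(t)\ge cs$ for at least $n/5$ actors $j$. Therefore $Z_i(t)\ge cns^\zeta$ for all actors $i$. On $[t,2t]\subset[0,T]$, the intensity of $X_k$ is then at most

$$
\frac{C}{ns^\zeta}\sum_i(1+N_{ki})^\zeta\le C,
$$

by concavity.

Let $t_*$ be the earliest of the times considered. If $t_*\le2n$, the same bound holds on $[0,t_*]$, because $Z_i\ge cn$. Otherwise $t_*\le2T/n$, and the intensity is always at most $Cn$. In both cases (2) with $x=T$ gives $X_k(T)\le CT$ for all $k$. Concavity now gives (14).

Now put $s=T/n$ and $\nu_{ij}=\min[1,\{1+N_{ji}(T/2)\}/s]^\zeta$. By (14), $\nu_{ij}\ge\nu'_{ij}$, where $\nu'_{ij}$ is the same quantity for the comparison dyad with speeds $c/(ns^\zeta)$. The $\nu'_{ij}$ are independent across dyads. They are always at least $s^{-\zeta}$, and at least $c$ unless the dyad is poor. Each moment of $1/\nu'_{ij}$ is therefore bounded uniformly in $s$.

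The factor in braces in Lemma 5, evaluated at $\nu'$ and $m\asymp T$, thus has bounded expectation. As above, $\sum_j\nu'_{ij}\ge cn$ for all $i$ with probability $1-O(1/T)$.

On $(T/2,T]$, retain each event from $i$ to $j$ with probability $s^\zeta\nu_{ij}(1+N_{ji})^{-\zeta}\le1$. The retained intensity is $w_{ij}\nu_{ij}s^\zeta A_i$, and by (14) its sum over $j$ is at least $c$. So every actor retains at least $cT$ events with probability $1-O(1/T)$. Lemma 5, applied conditionally on the past at time $T/2$, gives $R\le CD/T$. Letting $T\to\infty$ covers the remaining case and completes the proof of Theorem 3. $\square$

## Appendix E. A fixed number of actors

We prove Proposition 1. For fixed $n$, (2) holds almost surely with some finite random $x$. Constants may now be random and depend on $n$.

(a) For $\zeta\le1$ we have $A_i\ge c(1+X_i)^{\xi-1}$. By (3), $A_i\ge c/(1+t)$, so $\tau_i(\infty)=\infty$. The first thinning in Appendix D.3 then yields infinitely many independent receivers with probabilities proportional to $w_{ij}$. The logarithms of their frequency ratios converge almost surely to the differences $\theta_{ij}-\theta_{ik}$.

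(b) Divide the actors into pairs $\{i,i'\}$. Let $\mathbb Q$ be the law under which each $i$ writes only to $i'$, at rate $\lambda_i$. Under (1), restrict the law to the event that no event ever leaves a pair. This restricted law has density $\prod p_{ii'}$ with respect to $\mathbb Q$, where the product runs over all events.

Under $\mathbb Q$, the function $f=\int_0^t\min\{1+X_i,1+X_{i'}\}^\xi$ is at least $t$. By (2), it eventually satisfies $f'\ge cf^\xi$. Hence $X_i(t)\ge ct^q$ for large $t$.

Since $1-p_{ii'}\le C(1+X_i)^{-\zeta}$, the sum of $1-p_{ii'}$ over the events of $i$ has compensator at most $C\int(1+X_i)^{\xi-\zeta}dt$. This is finite because $q(\zeta-\xi)>1$. So the sum is finite, and the product is positive $\mathbb Q$-almost surely.

Thus $\mathbb Q$ is absolutely continuous with respect to the law under every $(\zeta,\Theta)$ with $\zeta>1$, and no two of these laws are mutually singular. A consistent estimator would converge almost surely along a subsequence under any two of them. It would therefore make two laws with different values of its target mutually singular. $\square$
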